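# A Short Proof of the Extension Results for Subadditive Dual Functions in Set Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klabjan (2004) gave two sufficient conditions under which an optimal generator subadditive function for a feasible set partitioning problem can be extended to a new column by linear programming. We give short proofs of both results under their original hypotheses. For the main one, a single explicit dual solution replaces the convex hull theorem of disjunctive programming. This also shows that the large linear program in the statement has an optimal dual solution whose row multipliers can be read off from the small linear program that tests the hypothesis. Under the second condition, it suffices to raise one multiplier by an explicit amount.

## 1 Introduction

Subadditive functions play the role in integer programming that dual vectors play in linear programming (LP). The duality theory goes back to Gomory (1969) and Johnson (1973), and Wolsey (1981) builds dual functions from the LP duals in a branch-and-bound tree. Klabjan (2007) studies generator subadditive functions, which are specified by one multiplier per row, and relates them to Lagrangian duality. Moazzez and Cheung (2014) and Angulo, Kocuk and Morán (2024) carry these functions over to mixed-integer programs.

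Klabjan (2004) computes a generator optimal subadditive function (OSF) for the set partitioning problem

$$\min\{cx : Ax=\mathbf 1,\ x\in\mathbb Z^N_+\}, \tag{1}$$

where $A$ is a 0/1 matrix with $m$ rows and column set $N$. That paper has two numbered results. Its Proposition 1, which we take as the main theorem, extends a generator OSF to a new column by means of an LP with a large family of disjunctive inequalities. Its Proposition 2 restores a column deleted in preprocessing. The general theory shows that some optimal multiplier exists, whereas these results certify every optimal solution of a specified LP. We know of no proofs of them other than the original ones.

The original proof of Proposition 1 invokes the convex hull description of a disjunctive set, identifies the large LP with a mixed-integer program, evaluates that program, and then dualizes. We instead write down one dual solution of value zero. The original proof of Proposition 2 needs an auxiliary LP and a separate case analysis, and we need neither.

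Two steps are retained from Klabjan's proof of Proposition 1 and are proved again here: the splitting of the objective in Lemma 1, and the two-case estimate behind (7). Our dual solution applies a standard idea of disjunctive programming (Balas, 1979), the componentwise maximum of the multipliers of two branches, to the slack variables. The only outside results we use are LP duality and the fact that a nonempty polyhedron containing no line is the sum of its recession cone and the convex hull of its extreme points (Schrijver, 1986, Chapters 7 and 8).

Section 2 proves the main result and derives the explicit multipliers. Section 3 treats the second result. The rest of this introduction sets up the notation and a lemma common to both.

### Generator Subadditive Functions

We write $a_i$ for column $i$ of $A$, $a^r$ for row $r$, and $e_i$ for a unit vector. A superscript $S$ restricts a matrix or vector to the columns in $S\subseteq N$. A *packing* is a vector $x\in\mathbb Z_+^N$ with $Ax\le\mathbf 1$, and a *partition* is a packing with $Ax=\mathbf 1$. Let $z(S)$ be the least cost of a partition supported in $S$.

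For $\alpha\in\mathbb R^m$, the generator subadditive function over $S$ is

$$F_\alpha(b)=\alpha b-\max\{(\alpha A^S-c^S)x : A^Sx\le b,\ x\in\mathbb Z_+^S\}.$$

Since $A\geq0$, the maximum is unchanged if only the columns of the *generator set* $E=\{i\in S:\alpha a_i>c_i\}$ are allowed. Substituting a partition shows that $F_\alpha(\mathbf 1)\le z(S)$. If $z(S)$ is finite and equality holds, then $F_\alpha$ is a *generator OSF over $S$*.

Throughout, $F_\alpha$ is a generator OSF over $S$ with generator set $E\subseteq S$, and $k\notin S$ is the new column. No other column matters, so we take $N=S\cup\{k\}$. Define

$$d_i=0\quad(i\in E),\qquad d_i=c_i-\alpha a_i\quad(i\in N\setminus E).$$

Then $d^S\ge0$, while $d_k$ may have either sign.

**Lemma 1.** *If $\gamma\in\mathbb R^m$ satisfies $(\gamma A-d)x\le\gamma\mathbf 1$ for every packing $x$, then $F_{\alpha+\gamma}$ is a generator OSF over $N$.*

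*Proof.* Let $x$ be a packing, and let $x'$ be the packing that keeps only its columns in $E$. By the definition of $d$ and the optimality of $F_\alpha$,

$$(\alpha A-c+d)x=(\alpha A-c)x'\le\alpha\mathbf 1-z(S). \tag{2}$$

Adding the hypothesis gives $((\alpha+\gamma)A-c)x\le(\alpha+\gamma)\mathbf 1-z(S)$. Hence $z(S)\le F_{\alpha+\gamma}(\mathbf 1)\le z(N)\le z(S)$. □

## 2 Extending a Generator OSF

Let $R$ be the polyhedron of all $(u,\bar u,w,\pi)\in\mathbb R^m_+\times\mathbb R^m_+\times\mathbb R_+\times\mathbb R^N$ satisfying

$$\pi^S\le uA^S,\qquad u\mathbf 1\le1,\qquad \pi^S\le\bar uA^S,\qquad \pi_k\le\bar ua_k-w,\qquad \bar u\mathbf 1-w\le1. \tag{3}$$

Let $\pi^j$, $j\in J$, be the $\pi$-components of its extreme points. We consider the LP

$$\min\{dx : Ax=\mathbf 1,\ \pi^jx\le1\ (j\in J),\ x\ge0\} \tag{4}$$

and its dual

$$\max\Big\{\gamma\mathbf 1-\sum_{j\in J}\lambda_j \;:\; \gamma A-d\le\sum_{j\in J}\lambda_j\pi^j,\ \gamma\in\mathbb R^m,\ \lambda\ge0\Big\}. \tag{5}$$

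These are the programs (16) and (18) of Klabjan (2004), with the new variable included in $x$.

**Proposition 1** (Klabjan, 2004). *Suppose that $F_\alpha$ is a generator OSF over $S$ and that*

$$d_k+\min\{d^Sx : A^Sx=\mathbf 1-a_k,\ x\ge0\}\ge0, \tag{6}$$

*where the minimum of an infeasible LP is $+\infty$. Then $F_{\alpha+\bar\alpha}$ is a generator OSF over $S\cup\{k\}$ for every optimal solution $(\bar\alpha,\bar\lambda)$ of (5).*

*Proof.* For every point of $R$ and every packing $x$ we have

$$\pi x\le1, \tag{7}$$

because $\pi x\le uAx\le1$ if $x_k=0$, and $\pi x\le\bar uAx-w\le1$ if $x_k\ge1$.

We now construct a solution of (5) with value zero. The dual of the LP in (6) is feasible, since $d^S\ge0$. By LP duality there is therefore a vector $v$ with

$$vA^S\le d^S,\qquad d_k+v(\mathbf 1-a_k)\ge0. \tag{8}$$

Lowering $v$ in a row covered by $a_k$ preserves (8), so we may assume $va_k\le d_k$. (For $a_k=0$, see the remark below.) Choose any nonzero $\gamma\ge0$ with $\gamma\ge v$, and put $t=\gamma\mathbf 1>0$. Then

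$$(u,\bar u,w,\pi)=\frac1t\,\big(\gamma,\ \ \gamma-v,\ \ d_k-va_k,\ \ \gamma A-d\big)\in R. \tag{9}$$

Indeed, $u,\bar u,w\ge0$, and the five slacks in (3), multiplied by $t$, are

$$d^S,\qquad 0,\qquad d^S-vA^S,\qquad 0,\qquad d_k+v(\mathbf 1-a_k).$$

Unit vectors are packings, so (7) gives $\pi\le\mathbf 1$ throughout $R$. Since also $u,\bar u,w\ge0$, the polyhedron $R$ contains no line, and its recession directions have nonpositive $\pi$-components. The point (9) therefore satisfies $\pi\le\sum_j\mu_j\pi^j$ for some $\mu\ge0$ with $\sum_j\mu_j=1$. Thus $(\gamma,t\mu)$ is feasible for (5) and has value zero.

The optimal solution $(\bar\alpha,\bar\lambda)$ consequently has nonnegative value. By (7), every packing $x$ satisfies

$$(\bar\alpha A-d)x\le\sum_j\bar\lambda_j\pi^jx\le\sum_j\bar\lambda_j\le\bar\alpha\mathbf 1,$$

and Lemma 1 applies. □

*Remark.* Let $x^*$ be an optimal partition over $S$. Substituting it in (2) gives $dx^*\le0$, so $dx^*=0$. If $a_k=0$, the minimum in (6) is therefore zero. Then $va_k=0\le d_k$ holds without any lowering.

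The construction also removes the need to solve (4), for which the original algorithm uses row generation.

**Corollary 1.** *Under the hypotheses of Proposition 1, let $v$ satisfy (8). Set $\gamma_r=0$ on the rows covered by $a_k$, and $\gamma_r=\max\{0,v_r\}$ on all other rows. Then $(\gamma,\lambda)$ is optimal for (5) for some $\lambda$. In particular, $F_{\alpha+\gamma}$ is a generator OSF over $S\cup\{k\}$.*

*Proof.* After lowering $v$ on the rows covered by $a_k$, we have $v\le\gamma$ and $va_k\le d_k$. If $\gamma\ne0$, the proof above gives a feasible $(\gamma,\lambda)$ of value zero. If $\gamma=0$, then $v\le0$ and (8) gives $d_k\ge0$, so $(0,0)$ is feasible. Value zero is optimal by weak duality, since $x^*$ is feasible for (4) by (7) and $dx^*=0$. □

## 3 Restoring an Eliminated Column

Preprocessing deletes a column if it misses some row but intersects every column covering that row. The next result reverses this step. Write $H=S\setminus E$.

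**Proposition 2** (Klabjan, 2004). *Suppose that $F_\alpha$ is a generator OSF over $S$, that $a_k$ does not cover row $r$, and that $a^rx+x_k\le1$ for every packing $x$. Let $Q=\operatorname{supp}(a^r)$. Then the LP*

$$\begin{aligned}
\min\ \ & y\mathbf 1\\
& ya_i\le0 && i\in E\setminus Q\\
& ya_i\le c_i-\alpha a_i && i\in H\setminus Q\\
& y(a_i-\mathbf 1)\le0 && i\in E\cap Q\\
& y(a_i-\mathbf 1)\le c_i-\alpha a_i && i\in (H\cap Q)\cup\{k\}\\
& y\mathbf 1\ge0
\end{aligned} \tag{10}$$

*has an optimal solution, and $F_{\alpha+y}$ is a generator OSF over $S\cup\{k\}$ for every optimal $y$.*

*Proof.* With $\pi=a^r+e_k$, the constraints of (10) read

$$yA-d\le(y\mathbf 1)\pi,\qquad y\mathbf 1\ge0.$$

Let $t=\max\{0,-d_k\}$. The vector $y=te_r$ is feasible because $-d\le te_k$. The objective is bounded below by zero, so an optimum exists. For any feasible $y$ and any packing $x$ we have $(yA-d)x\le(y\mathbf 1)\pi x\le y\mathbf 1$, and Lemma 1 applies. □

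The proof shows that every feasible $y$ works. In particular, column $k$ can be restored without solving an LP, by raising $\alpha_r$ by $\max\{0,\alpha a_k-c_k\}$. This choice need not minimize (10). We make no claim that it, or the choice in Corollary 1, gives a smallest generator set.

**Example.** Let $S=\{1,2,3\}$, $k=4$, and

$$c=(0,0,0,-1),\qquad A=\begin{bmatrix}1&0&1&1\\1&1&1&0\\0&1&1&1\end{bmatrix}.$$

The vector $\alpha=0$ gives a generator OSF over $S$, with $z(S)=0$ and $d=c$. The LP in (6) is infeasible, and $v=(-1,1,-1)$ satisfies (8). Corollary 1 gives $\gamma=(0,1,0)$, and (9) yields the inequality $x_1+x_2+x_3+x_4\le1$. Over all four columns, $F_\gamma(\mathbf 1)=1-1=0=z(N)$, although the fractional solution $(\frac12,\frac12,0,\frac12)$ costs $-\frac12$. The update of this section with $r=2$ gives the same multiplier. □
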